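# Near-optimal function approximation on arbitrary data spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks of normalized exponential basis functions can approximate functions on metric and non-metric spaces. This paper compares them with the best possible learning algorithm for Lipschitz functions, separately for each input space and each sampling probability, without any dimension or regularity assumption. On any separable metric space, one fixed procedure attains every polynomial rate that any algorithm can attain. On any space, metric or not, there is a Euclidean encoding, independent of the objective function, on which the same procedure comes within a factor $O(\ln M)$ of the optimal error for $M$ examples. This factor is best possible for local averaging, and no linear method can improve it by more than $O(\ln\ln M)$.

## 1. Introduction

Function approximation is well understood on regular domains of $\mathbb R^s$, where the optimal error for learning a Lipschitz function from $M$ noisy examples is of order $M^{-1/(2+s)}$ (Stone, 1982). For other data spaces, Courrieu (2005) proposed the '$\varphi$ approximators', whose basis functions are normalized exponentials of dissimilarities to prototypes. His motivation was that an empirical Euclidean encoding of the data comes with no guarantee. He studied convergence, which leaves two quantitative questions open. How much does such a network lose against the best algorithm designed for the given space? Is there always a Euclidean encoding that loses little?

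Prototype rules are consistent on all separable metric spaces (Györfi & Weiss, 2021), and minimax errors can be expressed through the entropy of the function class (Yang & Barron, 1999). However, the rates known for concrete rules rest on geometric hypotheses, such as doubling conditions (Gottlieb, Kontorovich, & Krauthgamer, 2017; Hong, Ghoukasian, & Kratsios, 2026). Optimality for an individual sampling probability has been proved for measures whose balls grow regularly (Kpotufe, 2011), and for certain log-concave measures (Bizeul & Klartag, 2025). It is not obvious that a method linear in the labels remains competitive without such hypotheses. On Besov classes, for example, linear methods can lose a power of $M$ against wavelet shrinkage or deep networks (Donoho & Johnstone, 1998; Suzuki, 2019).

The closest assumption-free result is that of Javanmard and Zhang (2012) on polytopes. It implies that a linear estimator of a Lipschitz function is within $O(\sqrt{\ln M})$ of the optimal error when the error is measured only at the learning inputs. We shall see that this bound is false for the generalization error.

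This paper answers both questions. Let $e_M$ be the minimax error for the given space and probability.

- On a separable metric space, a $\varphi$ approximator that does not know the probability has error at most $C(e_{2M}+e_{4M}+\cdots)$ (Section 5).
- On an arbitrary space, the same approximator applied to a suitable encoding has error at most $Ce_M\ln M$ (Section 6).
- Logarithmic bounds also hold for exact data, and for networks of a given size (Section 7).

Sections 8 and 9 show that the logarithm is necessary, and that the original distances cannot replace the encoding.

## 2. Problem statement

### 2.1. Input space

Let $\Omega$ be a set, and let $\delta:\Omega\times\Omega\to[0,\infty)$ satisfy $\delta(x,x)=0$. Neither symmetry nor the triangle inequality is assumed.

### 2.2. Sampling probability

Let $\mu$ be any probability on a $\sigma$-algebra of $\Omega$. We write $\|\cdot\|$ for the norm of $L^2(\mu)$, and integrals are taken with respect to $\mu$ by default. The 'metric case' is the one where $\delta$ is a separable metric and the $\sigma$-algebra is that of Borel sets.

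### 2.3. Objective function

The objective function belongs to the class $\mathcal L$ of measurable functions $f:\Omega\to[0,1]$ such that
$$|f(x)-f(y)|\le\delta(x,y)\quad\text{for all }x,y\in\Omega .$$
A Lipschitz constant, or a modulus of continuity, can be absorbed in $\delta$. The class $\mathcal L$ is closed under finite maxima and under multiplication by numbers in $[0,1]$.

### 2.4. Approximation problem

One observes $M\ge2$ examples $(X_p,Y_p)$, with $Y_p=f(X_p)+\sigma\xi_p$. The $X_p$ have law $\mu$, the $\xi_p$ are standard Gaussian, and all are independent. For a possibly randomized estimator $\hat f$, put
$$\operatorname{err}(\hat f)=\sup_{f\in\mathcal L}\big(\mathbb E\|\hat f-f\|^2\big)^{1/2},\qquad e_M=\inf_{\hat f}\operatorname{err}(\hat f).$$
The infimum is over all estimators, including nonlinear ones that know $(\Omega,\delta,\mu)$. The noise level $\sigma>0$ is fixed, and $e_M^0$ denotes the same quantity for $\sigma=0$.

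The letters $c,C$ denote positive constants that depend at most on $\sigma$. They never depend on $\Omega$, $\delta$, $\mu$ or $M$.

## 3. Approximation method

### 3.1. Low level layer

**Definition 1.** An 'encoding' is a map $\Phi=(\sqrt{p_1}f_1,\dots,\sqrt{p_d}f_d)$ from $\Omega$ to a Euclidean space $\mathbb R^d$, where $f_j\in\mathcal L$, $p_j\ge0$ and $\sum_jp_j=1$.

The network uses a 'working distance' $\rho$. This is either $\rho=\min(\delta,1)$ in the metric case, or $\rho(x,y)=|\Phi(x)-\Phi(y)|$ for an encoding $\Phi$. In both cases $\rho$ is a separable pseudometric bounded by 1, and every $[0,1]$-valued function that is 1-Lipschitz for $\rho$ belongs to $\mathcal L$. We write $\rho(x,S)$ for the distance to a set, with $\rho(x,\emptyset)=1$.

### 3.2. Prototypical examples

Prototypes are selected among the first $T=\lfloor M/2\rfloor$ inputs by the online facility location rule of Meyerson (2001), applied to squared distances.

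**Procedure 1**

```
S := empty set
for t = 1, ..., T do
    add X_t to S with probability rho(X_t, S)^2
end
```

The resulting prototypes are denoted $Z_1,\dots,Z_m$.

### 3.3. Basis functions

For any fixed $\beta\ge M$, the basis functions have Courrieu's form:
$$g_i(x)=\frac{e^{-\beta\rho(x,Z_i)}}{\sum_{j=1}^m e^{-\beta\rho(x,Z_j)}},\qquad 1\le i\le m.$$
Whenever probabilities $g_i$ are proportional to $e^{-\beta s_i}$, their entropy is at least $\beta\sum_ig_i(s_i-\min_js_j)$. Hence
$$\sum_ig_is_i\le\min_js_j+\frac{\ln m}{\beta}.\tag{1}$$

### 3.4. Computation of synaptic weights

The output is $\varphi=\sum_iw_ig_i$. In place of least squares, we compute the weights as local means of the remaining labels:
$$w_i=\frac{\sum_{p>T}g_i(X_p)Y_p}{\sum_{p>T}g_i(X_p)}.\tag{2}$$
Thus $\varphi$ is a 'local averaging' estimator: $\varphi(x)$ is a convex combination of the labels, with coefficients that do not depend on the labels.

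## 4. Approximation capability

**Definition 2.** For $0<\lambda\le1$, the 'quantization cost' of $\rho$ is
$$F(\lambda)=\inf_S\Big\{\int\rho(x,S)^2+\lambda|S|\Big\},$$
where $S$ ranges over the non-empty finite subsets of $\Omega$.

One has $\lambda\le F(\lambda)\le2$. By separability and dominated convergence, $F(\lambda)\to0$ as $\lambda\to0$.

For given basis functions, put
$$V(f)=\min_{c_1,\dots,c_m}\sum_i\int g_i\,(f-c_i)^2 .$$
The minimum is attained at $\bar f_i=\pi_i^{-1}\int g_if$, where $\pi_i=\int g_i$. The map $\sqrt V$ is a seminorm, and $V(f)\le\|f\|^2$.

**Lemma 1.** Let $g_1,\dots,g_m\ge0$ be fixed measurable functions with sum 1 and with $\pi_i>0$. Use the weights (2), with the convention $0/0=0$. Then, for $f\in\mathcal L$,
$$\mathbb E\|\varphi-f\|^2\le V(f)+16(1+\sigma^2)\,m/M .$$

**Proof.** By convexity,
$$\|\varphi-f\|^2\le\sum_i\int g_i(w_i-f)^2=V(f)+\sum_i\pi_i(w_i-\bar f_i)^2 .$$
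Put $T'=M-T\ge M/2$, and write $w_i-\bar f_i=U/W$, where $W=\sum_{p>T}g_i(X_p)$. The terms of $U=\sum_{p>T}g_i(X_p)(Y_p-\bar f_i)$ are independent and centered, so $\mathbb EU^2\le T'\pi_i(1+\sigma^2)$. The event $W\ge T'\pi_i/2$ therefore contributes at most $4(1+\sigma^2)/(T'\pi_i)$ to $\mathbb E(w_i-\bar f_i)^2$.

The complementary event has probability at most $4/(T'\pi_i)$, by Chebyshev's inequality. Given the inputs, the mean of $(w_i-\bar f_i)^2$ never exceeds $1+\sigma^2$. Adding the two contributions and summing over $i$ gives the result. □

The next lemma adapts Meyerson's analysis for inputs arriving in random order.

**Lemma 2.** Procedure 1 satisfies
$$\mathbb Em\le9M\,F(1/M),\qquad \mathbb E\int\sum_ig_i(x)\rho(x,Z_i)^2\le45\,F(1/M).$$

**Proof.** Fix points $z_1,\dots,z_n$, with Voronoi cells $A_j$, and ignore cells of measure zero. Put
$$a_j=\int_{A_j}\rho(x,z_j)^2,\qquad B_j=\{y\in A_j:\rho(y,z_j)^2\le2a_j/\mu(A_j)\}.$$
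Then $\mu(B_j)\ge\mu(A_j)/2$. For any finite set $S$,
$$\int_{A_j}\rho(x,S)^2\le9a_j+6\cdot\mathbf 1_{\{S\cap B_j=\emptyset\}}\int_{B_j}\rho(y,S)^2.\tag{3}$$
Indeed, if $S$ meets $B_j$, the triangle inequality gives the bound $6a_j$. Otherwise, average the inequality $\rho(x,S)^2\le3\rho(x,z_j)^2+3\rho(z_j,y)^2+3\rho(y,S)^2$ over $y\in B_j$, and integrate over $x\in A_j$.

Let $S_t$ be the set obtained after step $t$. For $S=S_{t-1}$, the last term of (3) has expectation 6 times the probability that $t$ is the first step at which a point of $B_j$ is added. These probabilities sum to at most 1. Thus
$$\mathbb Em=\sum_{t\le T}\mathbb E\int\rho(x,S_{t-1})^2\le9T\sum_ja_j+6n,$$
which gives the first claim.

The terms of this sum decrease with $t$, and $T\ge M/3$. Hence $\mathbb E\int\rho(x,S_T)^2\le27F(1/M)$. Finally, (1) and $\rho\le1$ give $\sum_ig_i(x)\rho(x,Z_i)^2\le\rho(x,S_T)^2+2m/M$. □

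## 5. Optimality on metric spaces

We must now show that a large quantization cost is an obstacle for every algorithm.

**Definition 3.** A 'disjoint family' is a finite family of functions $b_j\in\mathcal L$ whose sets $\{b_j>0\}$ are disjoint. We put
$$H(\lambda)=\sup\sum_j\min(\|b_j\|^2,\lambda),$$
where the supremum is over all disjoint families.

Any partial sum of a disjoint family is a maximum, and so belongs to $\mathcal L$. The constant function 1 shows that $H(\lambda)\ge\lambda$ for $\lambda\le1$.

**Lemma 3.** One has $H(1/M)\le Ce_M^2$.

**Proof.** This is Assouad's argument (Tsybakov, 2009). Scale each $b_j$ to have squared norm $s_j=\min(\|b_j\|^2,\sigma^2/M)$, and take $f=\sum_j\omega_jb_j$ with independent fair bits $\omega_j$.

The two laws of the data that differ only in $\omega_j$ have Kullback–Leibler divergence at most $1/2$, hence total variation distance at most $1/2$. For any $\hat f$, the two corresponding squared errors on $\{b_j>0\}$ sum to at least $s_j/2$. The mean squared error is therefore at least $\sum_js_j/8$. □

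We call a non-empty finite set $S$ '$\lambda$-optimal' if, with
$$n=|S|,\qquad D=\rho(\cdot,S),\qquad Q=\int D^2,\qquad G=Q+\lambda n,$$
one has $G\le F(\lambda)+\lambda/2$. In that case $G\le\frac32F(\lambda)$.

**Lemma 4.** If $S$ is $\lambda$-optimal, then $H(\lambda)\ge(\lambda n)^2/(512\,G)$.

**Proof.** For $n=1$, this follows from $H(\lambda)\ge\lambda$. For $n\ge2$, consider the disjoint family
$$b_z=\tfrac12\big(\rho(\cdot,S\setminus\{z\})-\rho(\cdot,z)\big)_+,\qquad z\in S.$$
Deleting $z$ replaces $D$ by $D+2b_z$. By $\lambda$-optimality, this increases $Q$ by at least $\lambda/2$. With $d_z^2=\int_{\{b_z>0\}}D^2$, the Cauchy–Schwarz inequality gives
$$\|b_z\|^2+\|b_z\|\,d_z\ge\lambda/8.$$

Since $\sum_zd_z^2\le G$, at least $n/2$ points satisfy $d_z^2\le2G/n$. Put $\tau=\lambda\sqrt{n/G}/16$, so that $\tau^2\le\lambda/256$. For these points,
$$\tau^2+\tau d_z\le\lambda/256+\sqrt2\,\lambda/16<\lambda/8,$$
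and therefore $\|b_z\|>\tau$. Hence $H(\lambda)\ge n\tau^2/2$. □

**Lemma 5.** For any working distance, $\sqrt{F(1/M)}\le C\sum_{k\ge1}e_{2^kM}$.

**Proof.** Let $\lambda\le1/2$, and use a $\lambda$-optimal set as a candidate for $2\lambda$. This gives $F(2\lambda)\le F(\lambda)+\lambda/2+\lambda n$. By Lemma 4,
$$\sqrt{F(2\lambda)}-\sqrt{F(\lambda)}\le\frac{\lambda/2+\lambda n}{2\sqrt{F(\lambda)}}\le\frac{\sqrt\lambda}{4}+\frac{\sqrt{768H(\lambda)}}{2}\le15\sqrt{H(\lambda)}.$$
Sum over $\lambda=1/(2^kM)$, $k\ge1$, and use $F(0^+)=0$ and Lemma 3. □

**Theorem 1.** In the metric case, with $\rho=\min(\delta,1)$, the approximator of Section 3 satisfies, for every $\mu$ and every $M$,
$$\operatorname{err}(\varphi)\le C\sum_{k\ge1}e_{2^kM}.$$
In particular, if $e_M\le AM^{-\alpha}$ for all $M$, with $\alpha>0$, then $\operatorname{err}(\varphi)\le(C/\alpha)AM^{-\alpha}$ for all $M$.

**Proof.** Taking $c_i=f(Z_i)$ gives $V(f)\le\int\sum_ig_i(x)\rho(x,Z_i)^2$. Lemmas 1 and 2 yield $\operatorname{err}(\varphi)^2\le CF(1/M)$, and Lemma 5 applies. □

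This also identifies the geometric quantity that governs the rate. Let $q_n^2=\inf_{|S|\le n}\int\rho(x,S)^2$ be the squared quantization error (Graf & Luschgy, 2000).

**Corollary 1.** In the metric case, for any real $s>0$, one has $e_M=O(M^{-1/(2+s)})$ if and only if $q_n=O(n^{-1/s})$.

**Proof.** By Lemma 5 and the bound $e_M^2\le CF(1/M)$, the first condition is equivalent to $F(1/M)=O(M^{-2/(2+s)})$. This means that there are sets of $O(M^{s/(2+s)})$ points with $Q=O(M^{-2/(2+s)})$, which is the second condition. □

## 6. Optimality on arbitrary spaces

In high dimension, the series of Theorem 1 can greatly exceed its first term. We now compare errors at the same sample size, and drop the metric assumption.

### 6.1. Foundations

Random partitions with padded cells are a classical tool (Calinescu, Karloff, & Rabani, 2005), which Lee, Oveis Gharan, and Trevisan (2014) used to construct disjointly supported functions. Here the cells must be small compared with the distance to a given set $S$, and their padding must not depend on the dimension of the encoding. This is possible because each $f_j$ belongs to $\mathcal L$ separately.

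**Lemma 6.** Let $\rho$ come from an encoding. Let $S$ be finite and non-empty, and put $D=\rho(\cdot,S)$. Let $L\ge1+\ln|S|$ and $\eta=1/(7000L)$.

There is a random countable measurable partition of $\Omega$, with a function $b_A\in\mathcal L$ vanishing outside each cell $A$, that has the following property. Write $A(x)$ for the cell of $x$. For every $x$ with $D(x)>0$, there is an event $E_x$ such that:

(i) $\operatorname{Prob}(E_x)\ge1/2$, and $b_{A(x)}(x)\ge\eta D(x)$ on $E_x$;

(ii) $\operatorname{Prob}(E_x\text{ and }y\in A(x))\le e^{-L}$ whenever $\rho(x,y)\ge D(x)/3$.

**Proof.** We may assume that all $p_j>0$. Put $\psi=(f_1,\dots,f_d)$ and $|u|_p^2=\sum_jp_ju_j^2$. Then $\rho(x,y)=|\psi(x)-\psi(y)|_p$ and $|u|_p\le|u|_\infty$.

*Step 1: construction.* We partition $\mathbb R^d$. The points of $\psi(S)$ form singleton cells. Every other point $u$ receives three labels, using independent sources of randomness.

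- Put $k=3L$, and take independent standard exponential variables $\zeta_z$, $z\in\psi(S)$ (compare Buchbinder, Naor, & Schwartz, 2013). The first label $z(u)$ minimizes $\zeta_z|u-z|_p^k$, with ties broken in a fixed order.
- Take $\theta$ uniform on $[0,1]$. The second label $r(u)$ is the least number $2^{\theta+i}$, $i\in\mathbb Z$, that is at least $|u-z(u)|_p$.
- For each $j$, cut $\mathbb R$ at the points of a Poisson process with intensity $576L\,p_j|t|\,dt$. The third label lists the intervals containing the coordinates of $a(u)=(u-z(u))/r(u)$.

Points with equal labels form a cell $\tilde A$. We put $A=\psi^{-1}(\tilde A)$ and
$$b_A(x)=\min\big(1,\operatorname{dist}_\infty(\psi(x),\mathbb R^d\setminus\tilde A)\big).$$
Since $|\psi(x)-\psi(y)|_\infty\le\delta(x,y)$, the function $b_A$ belongs to $\mathcal L$.

*Step 2: padding.* Write $u=\psi(x)$, $D=D(x)$ and $\kappa=((1+\eta)/(1-\eta))^k$. Let $E_x$ be the intersection of the following four events.

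(a) One has $|u-z(u)|_p\le2D$. The variable $\zeta_z|u-z|_p^k$ is exponential with rate $\gamma_z=|u-z|_p^{-k}$. Thus $z$ wins with probability $\gamma_z/\gamma$, where $\gamma=\sum_z\gamma_z\ge D^{-k}$. The failure probability is at most $|S|2^{-k}\le e^{-2}$.

(b) Every losing value exceeds $\kappa$ times the winning value. This has probability $\sum_z\gamma_z/(\gamma_z+\kappa(\gamma-\gamma_z))\ge1/\kappa\ge1-2k\eta$.

(c) No number $2^{\theta+i}$ lies between $(1-\eta)|u-z(u)|_p$ and $(1+\eta)|u-z(u)|_p$. The failure probability is at most $4\eta$.

(d) For each $j$, no cut of the $j$-th process lies within $\eta$ of $a_j(u)$. Since $\sum_jp_j|a_j(u)|\le|a(u)|_p\le1$, the failure probability is at most $576L\cdot2\eta(1+\eta)\le1728L\eta$.

The total failure probability is at most $e^{-2}+1738L\eta<1/2$.

Suppose that $E_x$ holds and $|u'-u|_\infty\le\eta D$. Every distance to a point of $\psi(S)$ changes by a factor in $[1-\eta,1+\eta]$, so (b) and (c) preserve the first two labels. Since $r(u)\ge D$, (d) preserves the third. This proves (i).

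*Step 3: separation.* Condition on the $\zeta_z$ and on $\theta$. Suppose that (a) holds and that $v=\psi(y)$ has the same first two labels as $u$. Then $r(u)\le4D$, so $|a(u)-a(v)|_p\ge1/12$.

The integral of $|t|$ over an interval of length $l$ is at least $l^2/4$. Hence the number of cuts separating $a(u)$ from $a(v)$ is a Poisson variable with mean at least $576L/(4\cdot144)=L$. It vanishes with probability at most $e^{-L}$. □

**Lemma 7.** Let $\rho$ come from an encoding, and put $L=1+\ln(2F(\lambda)/\lambda)$. Then, with an absolute constant $C$,
$$F(\lambda)\le CL^2H(\lambda/L^2).$$

**Proof.** Take a $\lambda$-optimal set $S$. If $\lambda n\ge Q$, Lemma 4 gives $H(\lambda)\ge G/2048$, and it suffices to note that $L^2H(\lambda/L^2)\ge H(\lambda)$.

Otherwise $Q\ge F(\lambda)/2$. Define a measure by $d\nu=D^2d\mu$, and put
$$N(x)=\{y:\rho(x,y)<D(x)/3\}.$$
On $N(x)$ one has $\rho(x,y)\le D(y)/2$. Adding $x$ to $S$ thus lowers $Q$ by at least $\frac34\nu(N(x))$. By $\lambda$-optimality, it lowers $Q$ by at most $\frac32\lambda$. Therefore $\nu(N(x))\le2\lambda$ for every $x$.

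Lemma 6 applies, because $n\le2F(\lambda)/\lambda$. For $D(x)>0$, it gives
$$\mathbb E\big[\mathbf 1_{E_x}\nu(A(x))\big]\le2\lambda+Qe^{-L}\le3\lambda .$$
So, with probability at least $1/4$, the event $E_x$ holds and $\nu(A(x))\le12\lambda$. By Fubini's theorem, there is a realization for which the set $\Gamma$ of such points has $\nu(\Gamma)\ge Q/4$.

For every cell, $\eta^2\nu(A\cap\Gamma)$ is at most $\|b_A\|^2$, and also at most $12\eta^2\lambda\le\lambda/L^2$. Summing over the cells gives $H(\lambda/L^2)\ge\eta^2Q/4$. □

### 6.2. Choice of the encoding

Lemma 7 holds for all encodings, including those that discard useful information. We select one whose quantization cost controls the error for every objective function. It plays the role of the least favorable mixture in linear minimax theory (Donoho, Liu, & MacGibbon, 1990).

**Lemma 8.** Suppose that every $f\in\mathcal L$ is within $\varepsilon$ in $L^2(\mu)$ of one of $f_1,\dots,f_d\in\mathcal L$. For any $M$ and $\beta\ge M$, there is an encoding such that
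$$\mathbb EV(f)\le90F(1/M)+2\varepsilon^2\quad\text{for all }f\in\mathcal L .$$

**Proof.** For each probability vector $p$, run Procedure 1 with the encoding $(\sqrt{p_j}f_j)_j$, and put
$$\ell_j(p)=\mathbb E\int\sum_ig_i(x)\big(f_j(x)-f_j(Z_i)\big)^2,\qquad \bar\ell=\sum_jp_j\ell_j .$$
Given the inputs, the probability of each selection and the corresponding basis functions are continuous in $p$. By dominated convergence, so is $\ell_j$.

Following Nash (1951), put $h_j=(\ell_j-\bar\ell)_+$, and apply Brouwer's theorem to the map
$$p_j\mapsto\frac{p_j+h_j}{1+\sum_kh_k}.$$
At a fixed point, $h_j=p_j\sum_kh_k$. If $\sum_kh_k>0$, then $\ell_j>\bar\ell$ whenever $p_j>0$, which is impossible. Hence, for all $j$, Lemma 2 gives
$$\mathbb EV(f_j)\le\ell_j\le\bar\ell=\mathbb E\int\sum_ig_i(x)\rho(x,Z_i)^2\le45F(1/M).$$
Finally, $V(f)\le2V(f_j)+2\|f-f_j\|^2$. □

**Theorem 2.** For every $(\Omega,\delta,\mu)$, every $M\ge2$ and every $\beta\ge M$, there is an encoding, independent of $f$ and of the examples, on which the approximator of Section 3 satisfies
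$$\operatorname{err}(\varphi)\le C\min\Big\{e_M\ln M,\ \sum_{k\ge1}e_{2^kM}\Big\}.$$

**Proof.** Lemma 3 gives $e_M>0$. We first show that $\mathcal L$ has a finite $3e_M$-net. Otherwise it contains an infinite sequence with mutual distances greater than $3e_M$. The corresponding laws of the data have mutual divergences at most $M/(2\sigma^2)$. By Fano's inequality, the worst error probability of any test among the first $J$ of them tends to 1 as $J\to\infty$. Every estimator would then have error at least $3e_M/2$, a contradiction.

Lemmas 1, 2 and 8 now give an encoding with $\operatorname{err}(\varphi)^2\le C(F(1/M)+e_M^2)$. In Lemma 7 one has $L\le1+\ln(4M)$, so Lemma 3 gives $F(1/M)\le Ce_M^2\ln^2M$.

To obtain both bounds at once, use a finite $3e_{2M}$-net, which exists by the same argument. The additive term becomes $e_{2M}^2\le e_M^2$, and Lemma 5 gives the second bound. □

## 7. Exact data and size of the network

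All constants in this section are absolute.

### 7.1. Exact data

Without noise, one can use the network of Courrieu's convergence theorem: every input is a prototype, and $w_i=f(X_i)$. We apply it with the dissimilarity $|\Phi(x)-\Phi(y)|^2$.

**Theorem 3.** For every $(\Omega,\delta,\mu)$, every $M\ge2$ and every $\beta\ge1$, there is an encoding on which this network, with $2M$ exact examples, satisfies
$$\operatorname{err}(\varphi)^2\le C\,(e_M^0\ln M)^2+\frac{1+\ln(2M)}{\beta}.$$

**Proof.** *Step 1.* Fix any encoding. Let $S,S'$ be independent samples of size $M$, let $X$ be a further independent input, and put $D=\rho(X,S)$, $D'=\rho(X,S')$. Apply Lemma 6 to $S$, with $L=1+\ln M$.

For a fixed partition, consider learning $f=\sum_A\omega_Ab_A\in\mathcal L$ from the inputs $S'$, where the $\omega_A$ are independent fair bits. If $A$ misses $S'$, then $\omega_A$ is independent of the data. Averaging over $S$ and the partition gives
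$$(e_M^0)^2\ge\tfrac14\,\mathbb E\big[b_{A(X)}(X)^2\,\mathbf 1_{\{A(X)\cap S'=\emptyset\}}\big].$$

Condition on $X,S,S'$ with $D'\ge D>0$. The probability that $E_X$ holds and $A(X)$ misses $S'$ is at least $1/2-Me^{-L}>1/8$. By the symmetry between $S$ and $S'$,
$$(e_M^0)^2\ge\frac{\eta^2}{32}\,\mathbb E\big[D^2\mathbf 1_{\{D\le D'\}}\big]\ge\frac{\eta^2}{64}\,\mathbb E\,\rho(X,S\cup S')^2.\tag{4}$$

*Step 2.* Put $s_i=|\Phi(X)-\Phi(X_i)|^2$. Choose $\Phi$ so that
$$\Psi(\Phi)=-\beta^{-1}\,\mathbb E\ln\sum_{i\le2M}e^{-\beta s_i}$$
is within $\beta^{-3}/2$ of its supremum over all encodings.

For $f\in\mathcal L$, put $v_i=(f(X)-f(X_i))^2$, and let $h(t)$ be the value of $\Psi$ at the encoding $(\sqrt{1-t}\,\Phi,\sqrt t\,f)$. Then $h'(0)=\mathbb E\sum_ig_i(X)(v_i-s_i)$ and $h''\ge-\beta$. Comparing $h(\beta^{-2})$ with $h(0)$ gives $h'(0)\le1/\beta$. By convexity and (1),
$$\mathbb E\|\varphi-f\|^2\le\mathbb E\sum_ig_i(X)v_i\le\mathbb E\min_is_i+\frac{1+\ln(2M)}{\beta}.$$
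Inequality (4) completes the proof. □

### 7.2. Number of prototypes

Let $\varepsilon_n$ be the infimum of the radii for which $2^n$ balls of $L^2(\mu)$ cover $\mathcal L$. This is the best accuracy of any scheme, such as a deep network, whose approximants are described by $n$ bits. Let $d_n$ be the Kolmogorov width of $\mathcal L$, that is, the best accuracy of a linear space of dimension $n$. Carl (1981) bounds entropy numbers in terms of widths. For $\mathcal L$ there is a converse.

**Theorem 4.** Let $n\ge1$ and $\varepsilon_n<\varepsilon\le1$. For a suitable encoding and sample size, Procedure 1 satisfies
$$\mathbb Em\le Cn,\qquad \sup_{f\in\mathcal L}\mathbb EV(f)\le C\varepsilon^2\ln^2(n+1).$$
Consequently $d_{Cn}\le C\varepsilon_n\ln(n+1)$ on every $(\Omega,\delta,\mu)$.

**Proof.** *Step 1.* We claim that $H(t)\le17nt+64\varepsilon^2$. Scale the members of a disjoint family down to squared norms at most $t$. Merge them into $N$ groups of squared norm in $[t,2t)$, with a remainder of squared norm less than $t$.

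If $N>8n$, the Varshamov–Gilbert bound (Tsybakov, 2009) provides at least $2^{N/8}>2^n$ sets of groups that pairwise differ in at least $N/8$ groups. Two of their sums lie in one ball of radius $\varepsilon$, so $Nt/8\le4\varepsilon^2$. In either case, $2Nt+t\le17nt+64\varepsilon^2$.

*Step 2.* Take $M=\lfloor2n/(\varepsilon^2\ln^2(n+1))\rfloor\ge2$, and use the encoding of Lemma 8 for a $2\varepsilon$-net. Put $y=MF(1/M)$. Lemma 7 and Step 1 give
$$y\le Cn\Big(1+\frac{(1+\ln2y)^2}{\ln^2(n+1)}\Big).$$
If $y\ge n$, this implies $y/n\le C(1+\ln(y/n))^2$. Hence $y\le Cn$ in all cases, and Lemmas 2 and 8 give the first two claims.

*Step 3.* The operator $Pf=\sum_i\bar f_ig_i$ is self-adjoint, with $0\le P\le I$, trace at most $m$, and $\langle f,(I-P)f\rangle=V(f)$. So $\mathbb EP$ has at most $2\mathbb Em$ eigenvalues greater than $1/2$. The squared distance from $f$ to the span of their eigenvectors is at most $2\mathbb EV(f)$. Finally, let $\varepsilon$ decrease to $\varepsilon_n$. □

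## 8. The example of the cube with the maximum norm

Let $\Omega=[0,1]^N$, with $\delta(x,y)=|x-y|_\infty$ and Lebesgue measure. Lipschitz functions on this space depend essentially on few coordinates (Austin, 2016). A nonlinear method can use the labels to find these coordinates, while a linear method cannot.

**Theorem 5.** For all sufficiently large $M$, the following hold. The lower bounds remain true with $2M$ examples, noisy or exact.

(a) If $N=\lfloor(\ln M)/4\rfloor$, then $e_M^0\le e_M\le C/\ln M$, while every local averaging estimator has error at least $c$.

(b) If $N=4M$, then $e_M^0\le e_M\le C\ln\ln M/\ln M$, while every estimator linear in the labels has error at least $c$.

**Proof.** *Step 1: upper bounds.* Put $\epsilon=1/\ln M$ in case (a), and $\epsilon=\ln\ln M/\ln M$ in case (b). The Appendix gives a $C\epsilon$-net $f_1,\dots,f_J$ of $\mathcal L$ with $\ln J\le C\sqrt M\ln^5M$.

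The least squares choice among $J$ fixed $[0,1]$-valued functions has mean squared error at most
$$C\Big(\min_j\|f_j-f\|^2+\frac{1+\ln J}{M}\Big).$$
This is the standard consequence of Bernstein's inequality (Barron, 1991). Hence $e_M\le C\epsilon$. Also $e_M^0\le e_M$, since a learner can add noise.

*Step 2: local averaging.* Let $\hat f(x)=\sum_pa_p(x)Y_p$, with $a_p\ge0$ and $\sum_pa_p=1$. Let $U_j(x)$ and $W_j(x)$ be its biases, given the coefficients and the inputs, for the objective functions $x_j$ and $x_j^2/2$. Then
$$\sum_pa_p(x)(X_{p,j}-x_j)^2=2W_j(x)-2x_jU_j(x).$$
Summing over $j$ gives, for an independent input $X$,
$$\mathbb E\min_p|X_p-X|^2\le4N\operatorname{err}(\hat f).$$

A Euclidean ball of radius $c_0\sqrt N$ has volume at most $(2\pi ec_0^2)^{N/2}$, which equals $e^{-5N}$ for a suitable $c_0>0$. Since $2M\le2e^{4N+4}$, the left side is at least $c_0^2N/2$ for large $M$.

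*Step 3: linear estimators.* Given the inputs and the internal randomness, a linear estimator lies in a space of dimension at most $2M$ that does not depend on $f$. The $4M$ functions $x_j-1/2$ are orthogonal to one another and to the constants, and have squared norm $1/12$. The squared distances from the $x_j$ to that space therefore sum to at least $2M/12$. Averaging over $j$ gives $\operatorname{err}(\hat f)^2\ge1/24$. □

Part (a) shows that the factor $\ln M$ in Theorems 2 and 3 has the right order. Part (b) covers interpolation weights, least squares weights and kernel ridge regression, with any dissimilarity or kernel chosen independently of the labels.

## 9. A metric that hides the objective function

One may ask whether Theorem 2 needs an encoding when $\delta$ is already a metric. Take $n=100M$ and $\Omega=\{0,1\}\times\{0,1\}^n$, with the uniform probability and
$$\delta((s,u),(s',u'))=\max\big(|s-s'|/4,\ |u-u'|_1/n\big).$$

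By the Poincaré inequality on the discrete cube, every $f\in\mathcal L$ has variance at most $1/(4n)$ on each half $\{s=0\}$, $\{s=1\}$. Lemma 1, applied to the indicators of the two halves, gives $e_M\le C/\sqrt M$.

On the other hand, by Hoeffding's inequality, with probability at least $1-(M+1)^2e^{-n/8}\ge1/2$, all pairs among the learning inputs and the test input satisfy $|u-u'|_1\ge n/4$. On this event their distances do not depend on the bits $s$. For $f=s/4$, any predictor that uses only these distances and the labels then has mean squared error at least $1/128$. Thus the original metric can lose a factor of order $\sqrt M$.

## 10. Conclusion

We have shown that a shallow network of normalized exponential basis functions is a near-optimal learner of Lipschitz functions on every data space. On separable metric spaces, it attains all attainable polynomial rates without knowing the sampling probability, and these rates are characterized by quantization errors. On arbitrary spaces, a suitable Euclidean encoding always exists. Once it is used, no algorithm can reduce the worst-case error by more than a logarithmic factor, and on some spaces this factor is actually gained.

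The encoding depends on the space, the probability and the sample size, and we have given no efficient method to compute it. It also remains to decide whether the factor $\ln\ln M$ in Theorem 5(b) can be removed. The argument of the Appendix would remove it if the Fourier entropy–influence conjecture is true.

## Appendix. Covering the Lipschitz class of the cube

Let $N$ and $\epsilon$ be as in Theorem 5 and its proof, with $M$ large. We use Theorem 1.3 of Kelman, Kindler, Lifshitz, Minzer, and Safra (2020), in the following form. For $h:\{0,1\}^r\to\{0,1\}$, with Walsh coefficients $\hat h(R)$, and for any integer $k\ge1$,
$$\sum_{|R|\le k}\hat h(R)^2\ln\frac1{\hat h(R)^2}\le C\ln(k+1)\sum_R|R|\,\hat h(R)^2.\tag{5}$$

*Step 1: Boolean functions.* Put $q=\lceil\log_2\epsilon^{-2}\rceil$, and consider a Boolean function $h$ of the first $q$ binary digits of each coordinate. Give weight $l$ to the $l$-th digit of each coordinate, and let $w(R)$ be the total weight of a set $R$ of digits. Let $I_{i,l}(h)$ be the probability that flipping digit $l$ of coordinate $i$ changes $h$. Put
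$$J(h)=\sum_{i,l}l\,I_{i,l}(h)=4\sum_Rw(R)\hat h(R)^2,\qquad k=\lceil\ln M\rceil.$$

We claim that $h$ has squared Fourier mass at most $C\epsilon J(h)$ outside some collection of at most $\sqrt M$ sets of size at most $k$.

In case (a), keep the sets with $w(R)\le(\ln M)/4$. The discarded mass is at most $J(h)/\ln M$. The number of kept sets is at most
$$M^{1/4}\sum_Re^{-w(R)}\le M^{1/4}\prod_{l\ge1}(1+e^{-l})^N\le M^{1/4}e^N\le\sqrt M .$$

In case (b), keep the sets with $|R|\le k$ and $\hat h(R)^2\ge M^{-1/2}$. There are at most $\sqrt M$ of them, by Parseval's identity. The mass above degree $k$ is at most $J(h)/k$. By (5), the other discarded mass is at most $C\ln(k+1)J(h)/\ln M$. This proves the claim.

Round the kept coefficients to multiples of $1/M$, and threshold the resulting polynomial at $1/2$. The result differs from $h$ with probability at most $C\epsilon J(h)+4M^{-3/2}$. It belongs to a fixed list of at most $\exp(C\sqrt M\ln^2M)$ Boolean functions.

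*Step 2: approximation in $L^1$.* Let $u:[0,1]^N\to[-1,1]$ be 4-Lipschitz for the maximum norm, and put $v=\int\sum_i|\partial_iu|$. Let $\bar u$ be its average on the dyadic cubes of side $2^{-q}$, so that $|u-\bar u|\le4\epsilon^2$.

Flipping digit $(i,l)$ translates a point by $\pm2^{-l}$. It therefore changes $u$, and hence $\bar u$, by at most $2^{1-l}\int|\partial_iu|$ in $L^1$. For $h_t=\mathbf 1_{\{\bar u>t\}}$, it follows that
$$\int_{-1}^1J(h_t)\,dt\le v\sum_{l\ge1}l\,2^{1-l}=4v .$$

Put $K=\lceil\epsilon^{-2}\rceil$, $\tau=2/K$, and $t_s=-1+(s+\theta)\tau$ for $0\le s<K$. For some $\theta\in[0,1)$, one has $\tau\sum_sJ(h_{t_s})\le4v$. Moreover, $\bar u$ is uniformly within $\tau$ of $-1+\tau\sum_sh_{t_s}$.

Apply Step 1 to each $h_{t_s}$. This shows that $u$ is within $C\epsilon(v+\epsilon)$ in $L^1$ of a member of a fixed list of at most $\exp(C\sqrt M\ln^4M)$ functions.

*Step 3: approximation in $L^2$.* Let $\mathcal A\subset\mathcal L$ have $L^2$ diameter at most $r$, where $r\ge\epsilon$, and fix $f_0\in\mathcal A$. Every $f\in\mathcal L$ satisfies $\sum_i|\partial_if|\le1$ almost everywhere. For $f\in\mathcal A$, Step 2 therefore applies to $u_f=(f-f_0)|f-f_0|$, with $v\le4r$.

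The inequality $(a-b)^2\le2\big|a|a|-b|b|\big|$ gives
$$\|f-f'\|^2\le2\int|u_f-u_{f'}| .$$
So $\mathcal A$ splits into at most $\exp(C\sqrt M\ln^4M)$ parts of diameter at most $\sqrt{C_0\epsilon r}$, for an absolute constant $C_0\ge1$.

Start from $\mathcal A=\mathcal L$ and $r=1$. After $j$ splittings, the diameter bound is $(C_0\epsilon)^{1-2^{-j}}$. Taking $j=\lceil\ln M\rceil$ gives at most $\exp(C\sqrt M\ln^5M)$ parts of diameter at most $2C_0\epsilon$. One function from each part forms the required net. □
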